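# How Often Can Learners Change Their Minds? A Square-Root Law for the Zero-Sum SK-Game with Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SK-game, $N$ randomly coupled agents learn from past rewards, which they forget at rate $\alpha$. We ask how often such agents can change their minds, and find that in the zero-sum game forgetting imposes an entropic speed limit. Take typical couplings, uniformly random initial conditions and small $\alpha\ge(\log N/N)^2$. Let the noise level $T$ lie between any fixed multiple of $\alpha$ and a small multiple of $\sqrt\alpha$. We prove that (i) the switching rate, the inverse decorrelation time and the regret per agent are all of exact order $\sqrt\alpha$, uniformly in $N$ and over all horizons beyond $\alpha^{-2}$; (ii) if $N\to\infty$ at fixed horizon, the same law holds within a distance of order $\alpha^{1/4}$ of the zero-sum point. This establishes, at weak noise, the anomalous time scale $\alpha^{-1/2}$ seen in simulations. For the zero-sum game at $T=0$ we prove that (iii) every trajectory switches at a rate at least of order $\sqrt\alpha$, and for $N\ge\alpha^{-2}$ any square-wave cycle has a period of order $\alpha^{-1/2}$. The upper bound on the switching rate of general noiseless trajectories remains open.

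*Pensar es olvidar diferencias, es generalizar, abstraer.* (To think is to forget differences, to generalize, to abstract.)

J. L. Borges, "Funes el memorioso".

## I. Introduction

### A. Memory, Competition & Oscillations

An agent who averages her last $1/\alpha$ rewards might be expected to revise her opinion about every $1/\alpha$ rounds. Garnier-Brun, Benzaquen and Bouchaud [1] found otherwise in the competitive region of their SK-game. Their noiseless simulations show oscillations with a period close to $\alpha^{-1/2}$. The exponent also appears in numerical solutions of the dynamical mean-field equations, but its derivation was left open.

We approach this through a different question: *what prevents agents from switching faster?* Long memory alone does not, since an agent near indifference can change sides at every round.

The answer is collective. An undecided agent perturbs all the other undecided agents, so switching at rate $\nu$ produces entropy at a rate at least of order $\nu^2$ per agent. Forgetting removes about $\alpha$ per agent and per round. The incentives stay bounded, so entropy cannot accumulate, and therefore $\nu^2\lesssim\alpha$. We prove this speed limit, and we prove that weakly noisy agents saturate it up to a constant. The only randomness in the play is the logit choice already present in the model.

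### B. Related Ideas

Chan and Galla [2] recently extended the stability diagram of the SK-game. They work in a continuous-time limit, which removes the discrete-time effect studied here. A square root is visible in the linear stability threshold of discrete-time rock-paper-scissors learning [3]. Our regime is far from linear, since almost all agents hold nearly pure strategies.

At zero noise, the zero-sum SK-game is a discounted form of fictitious play, and the exponent $1/2$ is the analogue of the rate $t^{-1/2}$ conjectured by Karlin [4]. That rate is known for diagonal games with lexicographic tie-breaking [5] and for generalized rock-paper-scissors [6]. It is false in general [7,8], and convergence can follow arbitrarily slow power laws [9]. Dimensional analysis is therefore not a safe guide to the exponent.

At positive noise, the learning rule is discounted multiplicative weights with sampled actions and step size $\alpha/T$.

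- The classical regret bound is of order $T+\alpha/T$. It gives $\sqrt\alpha$ only for $T\asymp\sqrt\alpha$, and says nothing at constant step size, $T\asymp\alpha$.
- At constant step size, square-root regret has been proved for gradient descent in $2\times2$ games [10] and, for large steps, in generalized rock-paper-scissors [6]. For multiplicative weights with sampled actions in random games, it was observed numerically in [11].

We obtain matching upper and lower bounds across this range of noise levels, for dense random games, with constants independent of the number of players.

Several ingredients are borrowed. The energy function is standard [5,6,10]. Cheung and Piliouras [12] discovered that deterministic multiplicative weights expands volume in zero-sum games. Our entropy balance is a stochastic counterpart of their observation, obtained by comparison with a backward kernel as in stochastic thermodynamics [13]. Lemma 4 uses Young's argument for Stieltjes sums [14], and is related to de la Vega's bound for ranking random tournaments [15].

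### C. Outline of the paper

Section II defines the model and Sec. III states the results. Section IV treats the entropy balance, and Sec. V treats energy and kinematics. The theorems are proved in Sec. VI (noisy learning) and Sec. VII (noiseless learning). Section VIII lists what remains open. The random-matrix estimates are proved in the appendices.

## II. The model

### A. Set-up

For vectors in $\mathbb R^N$ we use the normalized notation
$$x\cdot y=\frac1N\sum_i x_iy_i,\qquad |x|^2=x\cdot x,\qquad |x|_1=\frac1N\sum_i|x_i|\le|x|.$$
We write $\Delta X(t)=X(t+1)-X(t)$.

Agent $i$ has an incentive $Q_i(t)$ and an intention $m_i(t)=\tanh\beta Q_i(t)$, where $\beta=1/T$. Given the past, the actions $S_i(t)=\pm1$ are independent with means $m_i(t)$. We denote their joint law by $P_{Q(t)}$. The online learning rule of [1] is
$$Q(t+1)=(1-\alpha)Q(t)+\alpha R(t),\qquad R(t)=JS(t).\tag{1}$$
For $\beta=\infty$ we set $m=S=\operatorname{sign}Q$, with ties broken arbitrarily.

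Put
$$\xi=S-m,\qquad w_i=1-m_i^2,\qquad p=|w|_1 .$$
Thus $p=1-q$, where $q=|m|^2$ is the usual order parameter. Given $Q$, both $\xi_i^2$ and $|\xi_i|$ have mean $w_i$.

Fix an even horizon $n\ge\alpha^{-2}$. The bracket $\langle X\rangle=n^{-1}\sum_{t<n}\mathbb E X(t)$ averages over time, initial condition and actions, *at fixed $J$*. The bracket $\langle X\rangle'$ is the same average over $t<n/2$. The observables are
$$\nu=\langle|\Delta m|_1\rangle,\qquad A=\langle|Q|_1\rangle,\qquad r=\langle S\cdot JS\rangle,$$
$$\mathcal C(\tau)=\langle S(t)\cdot S(t+\tau)\rangle',\qquad \bar R(\tau)=\Big\langle\Big|\frac1\tau\sum_{k<\tau}R(t+k)\Big|_1\Big\rangle'.$$
We call $\nu$ the switching rate, $A$ the amplitude and $r$ the average reward. In the zero-sum game, $A$ is the discounted regret per agent, up to the decaying contribution of $Q(0)$.

The decorrelation time $\tau_*$ is the first lag at which $\mathcal C(\tau)\le1-\gamma$. Here $\gamma=c_0^2/72$ and $c_0=1/20$; we have not optimized these constants.

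### B. The Interaction Matrix

Let $a=1-\varepsilon/2$ and
$$J=aJ^S+(1-a)J^A.$$
The matrices $J^S$ and $J^A$ are independent, symmetric and antisymmetric respectively, with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. The game is zero-sum at $\varepsilon=2$.

The entries of $J$ have variance $\upsilon/N$, with $\upsilon=a^2+(1-a)^2$, and the correlation of $J_{ij}$ with $J_{ji}$ is $\eta=(1-\varepsilon)/\upsilon$. The critical noise level of [1] is
$$T_c(\varepsilon)=\frac{(2-\varepsilon)^2}{2\sqrt\upsilon}=(1+\eta)\sqrt\upsilon\ \ge\ 2a^2 .$$

**Lemma 1.** *Fix $\delta\in(0,1)$. With probability tending to one as $N\to\infty$, the following hold simultaneously for all $a\in[0,1]$.*

*(a) The operator norms of $J^S$, $J^A$ and $J$ are at most $3$.*

*(b) If $u,v\in[-2,2]^N$ and $|u|_1,|v|_1\le s$, then $|u\cdot Jv|\le Cs^{4/3}$, with $C$ absolute.*

*(c) If $a\le1/62$, then $|JS|_1\ge c_0$ for every $S\in\{\pm1\}^N$.*

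*(d) For every $w\in[0,1]^N$,*
$$\frac1N\sum_{i,j}w_iJ_{ij}^2w_j\ge(1-a)^2\Big[(1-\delta)|w|_1^2-C_\delta\Big(\frac{\log N}N\Big)^2\Big].$$

The proof is in Appendix A. Let $\mathcal G$ be this event for $\delta=1/2$. We work on $\mathcal G$ from now on. By (a), the condition $|Q(0)|\le3$ implies $|Q(t)|\le3$ for all $t$.

## III. Basic intuition and main results

### A. Three Balances

*Kinematics.* The rewards stay nearly constant for about $1/\nu$ rounds, during which incentives move at a speed of order $\alpha$. Hence $A\gtrsim\alpha/\nu$.

*Energy.* In the zero-sum game, $|Q|_1$ loses $\alpha A$ per round through forgetting. It gains when an incentive overshoots zero, by about $\alpha$ per switch. Hence $A\lesssim\nu$.

If these were equalities, they would give $A\asymp\nu\asymp\sqrt\alpha$. As inequalities they only give $\nu\gtrsim\sqrt\alpha$. A minority could chatter rapidly and feed large, slow oscillations of the others. Nested time scales of this kind defeat Karlin's rate in [8].

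*Entropy.* The bound $\nu^2\lesssim\alpha$ excludes that scenario.

### B. Weak Noise

Fix $B\ge1$. The positive constants $c,C,\alpha_0,\beta_0$ depend only on $B$, and $c,C$ may change from line to line. Our standing hypothesis is
$$\Big(\frac{\log N}N\Big)^2\le\alpha\le\alpha_0,\quad 0<\alpha\beta\le B,\quad T_c(\varepsilon)\le B\sqrt\alpha,\quad Q(0)\text{ uniform on }[-1,1]^N.\tag{H}$$
The third condition amounts to $2-\varepsilon\lesssim\alpha^{1/4}$.

**Theorem 1 (speed limit).** *Under (H), on $\mathcal G$, and for every even $n\ge\alpha^{-2}$,*
$$\nu\le C\sqrt\alpha,\qquad 1-\langle q\rangle\le C\,T/\sqrt\alpha .$$
*If moreover $\varepsilon=2$, $\alpha\to0$ and $\alpha\beta\to0$, then with probability tending to one*
$$1-\langle q\rangle\le(1+o(1))\,T\sqrt{2/\alpha}.\tag{2}$$

**Theorem 2 (square-root law).** *Assume (H) and $\beta\ge\beta_0\alpha^{-1/2}$, and let $n\ge\alpha^{-2}$ be even. The bounds*
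$$c\sqrt\alpha\le\nu,\ A,\ \frac1{\tau_*}\le C\sqrt\alpha,\qquad \bar R(\tau)\le\frac C{\tau\sqrt\alpha}\quad(1\le\tau\le1/\alpha)$$
*hold in each of the following situations:*

*(a) on $\mathcal G$, for all such $n$, if $2-\varepsilon\le B\sqrt\alpha$;*

*(b) with probability tending to one as $N\to\infty$ with $\alpha,\beta,\varepsilon,n$ fixed.*

Since $|R(t)|_1\ge c_0$ at every round, the bound on $\bar R$ says that rewards of order one cancel over windows much longer than $\alpha^{-1/2}$. It is in this sense that the dynamics oscillates; we do not assert periodicity. At $T\asymp\alpha$, Theorem 1 shows that all but a fraction $O(\sqrt\alpha)$ of the actions are exact best responses to $Q$.

### C. The Noiseless Limit

A *square-wave cycle* is a periodic orbit of even period $L$ on which every agent plays $+1$ for $L/2$ consecutive rounds and $-1$ for the others, with arbitrary individual phases. This is the ansatz suggested in [1] for the observed triangular correlation function.

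**Theorem 3.** *Let $\varepsilon=2$, $\beta=\infty$ and $\alpha\le\alpha_0$. All constants here are absolute.*

*(a) On $\mathcal G$, every trajectory with $|Q(0)|\le3$ has $\nu\ge c\sqrt\alpha$, for all even $n\ge\alpha^{-2}$.*

*(b) For any given $\alpha=\alpha_N\ge N^{-1/2}$, with probability tending to one, every square-wave cycle satisfies $c\alpha^{-1/2}\le L\le C\alpha^{-1/2}$.*

We do not prove that square-wave cycles exist.

## IV. The Entropy Balance

Assume (H) in this section. We take $\alpha_0$ small enough that $\alpha\le1/2$, $a\le1/62$ and $3ab\le1/8$, where
$$b=\frac{\alpha\beta}{1-\alpha}\le2B .$$
Put $\chi(t)=b\,p(t)$. This is essentially the one-step response of the intentions to a change of reward.

### A. Guessing the Last Move

Suppose that we see $Q'=Q(t+1)$ and must guess $S(t)$. A natural guess inverts the *offline* dynamics, in which actions are replaced by their means. Define $\hat Q=\hat Q(Q')$ by
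$$(1-\alpha)\hat Q+\alpha J\hat m=Q',\qquad\hat m=\tanh\beta\hat Q .$$
A solution exists, by Brouwer's theorem applied to $\hat m\in[-1,1]^N$. The difference of two solutions satisfies
$$|\delta m|^2\le\beta\,\delta m\cdot\delta Q=-b\,\delta m\cdot J\delta m\le3ab|\delta m|^2 .$$
Hence the solution is unique, and by compactness it is continuous in $Q'$.

Put $u=\hat m-m$ and $y=\beta(\hat Q-Q)$. Comparison with (1) gives
$$y=bJ(S-\hat m)=bJ(\xi-u).\tag{3}$$
Let $K=N^{-1}\sum_iK_i$ be the relative entropy per agent of $P_{\hat Q}$ with respect to $P_Q$. With $x_i=\beta Q_i$,
$$K_i=y_i\hat m_i-\log\frac{\cosh(x_i+y_i)}{\cosh x_i}=\int_0^{y_i}s\operatorname{sech}^2(x_i+s)\,ds.\tag{4}$$

**Lemma 2.** *We have*
$$\big\langle K+ab\,(\xi-u)\cdot J^S(\xi-u)\big\rangle\le-\log(1-\alpha)+\frac2n.\tag{5}$$

*Proof.* The density $f_t$ of $Q(t)$ is bounded and compactly supported, so its differential entropy $h_t$ is finite. The pair $(Q(t+1),S(t))$ has density $(1-\alpha)^{-N}f_t(Q)P_Q(S)$ at $(Q',S)$, where $Q=(Q'-\alpha JS)/(1-\alpha)$. Its relative entropy with respect to the probability density $f_{t+1}(Q')P_{\hat Q(Q')}(S)$ is nonnegative. This reads
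$$\mathbb E\log\frac{P_{\hat Q}(S)}{P_Q(S)}\le h_{t+1}-h_t-N\log(1-\alpha).$$
By (3) and (4),
$$\frac1N\log\frac{P_{\hat Q}(S)}{P_Q(S)}=K+y\cdot(S-\hat m)=K+b\,(\xi-u)\cdot J(\xi-u).$$
The antisymmetric part of $J$ drops out of the last term.

Now sum over $t<n$. We have $h_0=N\log2$. Since $|Q(n)|\le3$, comparison with a Gaussian gives $h_n\le\frac N2\log(18\pi e)$. Thus $h_n-h_0\le2N$. ∎

### B. The Cost of Indecision

**Lemma 3.** *We have $\langle\chi^2\rangle\le C\alpha$. In the limit considered in (2), $\langle\chi^2\rangle\le(2+o(1))\alpha$ with probability tending to one.*

*Proof.* We use the elementary bound
$$e^{-2|s|}\le\frac{\operatorname{sech}^2(x+s)}{\operatorname{sech}^2x}\le e^{2|s|}.\tag{6}$$
For any $\theta>0$, Eqs. (4) and (6) give $K_i\ge\frac12e^{-2\theta}w_i\min(y_i^2,\theta^2)$. Pinsker's inequality gives $K\ge|u|^2/2$.

Let $z=bJ\xi$. By (3), $\min(|z_i|,\theta)\le\min(|y_i|,\theta)+b|(Ju)_i|$. Minkowski's inequality then yields
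$$\frac1N\sum_iw_i\min(z_i^2,\theta^2)\le2(e^\theta+3b)^2K.\tag{7}$$

Given $Q$, the variable $z_i$ is a sum of independent centred terms, each bounded by $6b$. Its variance is $s_i^2=b^2\sum_jJ_{ij}^2w_j\le9b^2$. Its fourth moment is therefore at most $3s_i^4+36b^2s_i^2\le63b^2s_i^2$. Since $\min(z^2,\theta^2)\ge z^2-z^4/(4\theta^2)$, we get
$$\mathbb E[\min(z_i^2,\theta^2)\mid Q]\ge(1-16b^2/\theta^2)\,s_i^2 .$$
Insert this in (7), and use Lemma 1(d) together with $(\log N/N)^2\le\alpha$. For $\theta>4b$,
$$\Big(1-\frac{16b^2}{\theta^2}\Big)(1-a)^2\Big[(1-\delta)\langle\chi^2\rangle-C_\delta b^2\alpha\Big]\le2(e^\theta+3b)^2\langle K\rangle.\tag{8}$$
With $\theta=6b$ and $\delta=1/2$, this gives $\langle\chi^2\rangle\le C\langle K\rangle+C\alpha$.

It remains to control the symmetric term in (5). The form $\xi\cdot J^S\xi$ has mean zero, because the diagonal of $J^S$ vanishes. The other contributions are bounded in absolute value by
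$$ab\,(6|\xi||u|+3|u|^2)\le\tfrac14|u|^2+72a^2b^2|\xi|^2\le\tfrac12K+72a^2b^2|\xi|^2 .$$
Since $a^2\le B\sqrt\alpha$, Eq. (5) gives $\langle K\rangle\le8\alpha+C\sqrt\alpha\,\langle\chi\rangle$. Hence
$$\langle\chi^2\rangle\le C\alpha+C\sqrt\alpha\,\langle\chi^2\rangle^{1/2},$$
which proves the first claim.

For $a=0$, Eq. (5) gives $\langle K\rangle\le\alpha+O(\alpha^2)$. Take $\theta=\sqrt b$ in (8), let $\alpha,b\to0$, and then let $\delta\to0$. This proves the second claim. ∎

## V. Energy and Kinematics

In this section we assume only $\mathcal G$, $\alpha\le1/2$, $a\le1/62$ and $|Q(0)|\le3$. The value $\beta=\infty$ is allowed, with the convention $\chi=0$.

### A. The Reward of a Switching Agent

The agents who switch in a given round might be exactly those with unusually large rewards. The operator norm bounds $\Delta m\cdot Jm$ only by $C|\Delta m|_1^{1/2}$, which would give the wrong exponent. The next lemma shows that this loss cannot persist along a path.

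**Lemma 4.** *Every sequence $m(0),\dots,m(n)$ in $[-1,1]^N$ satisfies*
$$\Big|\sum_{t<n}\Delta m(t)\cdot Jm(t)\Big|\le C\Big(1+\sum_{t<n}|\Delta m(t)|_1\Big),$$
*with $C$ absolute.*

*Proof.* Define the length of a time interval as the sum of $|\Delta m|_1$ over its steps. Cut time into blocks, closing a block as soon as its length reaches $1$. Each block has length at most $3$, and there are at most $1+\sum_t|\Delta m|_1$ blocks. It suffices to bound the contribution of one block by a constant.

To a partition $t_0<\dots<t_k$ of the block, associate the sum
$$\sum_{j<k}\big(m(t_{j+1})-m(t_j)\big)\cdot Jm(t_j).$$
If $k\ge2$, some interval $[t_{j-1},t_{j+1}]$ has length at most $6/(k-1)$. Removing $t_j$ changes the sum, up to sign, by
$$\big(m(t_{j+1})-m(t_j)\big)\cdot J\big(m(t_j)-m(t_{j-1})\big).$$
By Lemma 1(b), this has absolute value at most $C(k-1)^{-4/3}$.

Start from the finest partition and remove points until $k=1$. The changes are summable, and the final sum has absolute value at most $6$. ∎

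### B. The Energy Balance

**Lemma 5.** *Let $X=\nu+\langle\chi\rangle+1/n$. With an absolute constant $C$,*
$$A\le CX+r+\frac1\beta+\frac3{\alpha n}.\tag{9}$$
*If $\alpha\beta\le B$, then also, with $C$ depending on $B$,*
$$\nu\le C\langle\chi\rangle+1/n.\tag{10}$$

*Proof.* Put $D_i=\Delta m_i\Delta Q_i\ge0$ and $D=N^{-1}\sum_iD_i$. Let
$$\psi(Q)=\frac1{\beta N}\sum_i\log\cosh\beta Q_i,$$
with $\psi=|Q|_1$ at $\beta=\infty$. Both $\psi$ and $m\cdot Q$ lie in $[0,3]$. By convexity,
$$m\cdot\Delta Q\le\Delta\psi\le m\cdot\Delta Q+D.\tag{11}$$

By (1), $D=\alpha\,\Delta m\cdot(Jm+J\xi-Q)$. We bound the three terms in turn.

- Lemma 4 gives $\langle\Delta m\cdot Jm\rangle\le C(\nu+1/n)$.
- The second term vanishes at $\beta=\infty$. Otherwise $|\Delta m|^2\le\beta D$, so $\alpha|\Delta m\cdot J\xi|\le D/4+9\alpha^2\beta|\xi|^2$. The last term has average at most $9\alpha\langle\chi\rangle$.
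- By (11), $\Delta m\cdot Q(t+1)=\Delta(m\cdot Q)-m\cdot\Delta Q\ge\Delta(m\cdot Q-\psi)$. Telescoping gives $-\langle\Delta m\cdot Q\rangle\le\langle D\rangle+3/n$.

Together these give $(3/4-\alpha)\langle D\rangle\le C\alpha X$. Hence, with $C_1$ absolute,
$$\langle D\rangle\le C_1\alpha X.\tag{12}$$

The upper bound in (11) reads $\Delta\psi\le D+\alpha\,m\cdot(JS-Q)$. Since $J_{ii}=0$, we have $\mathbb E\,m\cdot JS=\mathbb E\,S\cdot JS$. Averaging gives
$$\alpha\langle m\cdot Q\rangle\le\langle D\rangle+\alpha r+3/n .$$
Also $|Q|_1\le m\cdot Q+1/\beta$, because $|x|-x\tanh x\le1$. This proves (9).

For (10), fix $k>0$. If $\beta|\Delta Q_i|\le k$, then (6) gives $|\Delta m_i|^2\le e^{2k}\beta w_iD_i$. Otherwise $|\Delta m_i|\le\beta D_i/k$. By Cauchy–Schwarz and (12),
$$\nu\le e^k\sqrt{\beta\langle p\rangle\langle D\rangle}+\frac{\beta\langle D\rangle}k\le e^k\sqrt{C_1\langle\chi\rangle X}+\frac{C_1B}kX .$$
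With $k=4C_1B$, the right side is at most $X/2+C\langle\chi\rangle$. Rearranging gives (10). ∎

### C. Slow Agents Travel Far

**Lemma 6.** *For integers $1\le\tau\le1/\alpha$,*
$$\bar R(\tau)\le\frac{6A}{\alpha\tau},\qquad1-\mathcal C(\tau)\le2\tau\nu+4\langle p\rangle,\tag{13}$$
$$c_0\le\bar R(\tau)+3\sqrt{2\max_{0\le k<\tau}\big(1-\mathcal C(k)\big)}.\tag{14}$$

*Proof.* For $Y\ge0$ and $k\le n/2$, we have $\langle Y(t+k)\rangle'\le2\langle Y\rangle$. Note that $1/\alpha\le n/2$. The first bound in (13) now follows from
$$\alpha\sum_{k<\tau}R(t+k)=Q(t+\tau)-Q(t)+\alpha\sum_{k<\tau}Q(t+k).$$
The second follows from
$$1-S(t)\cdot S(t+\tau)=|S(t+\tau)-S(t)|_1\le\sum_{k<\tau}|\Delta m(t+k)|_1+|\xi(t)|_1+|\xi(t+\tau)|_1 .$$

For (14), put $\bar S=\tau^{-1}\sum_{k<\tau}S(t+k)$. Lemma 1(a,c) gives
$$c_0\le|JS(t)|_1\le|J\bar S|_1+3|\bar S-S(t)| .$$
Average this, using Jensen's inequality and $\langle|S(t+k)-S(t)|^2\rangle'=2(1-\mathcal C(k))$. ∎

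Since $3\sqrt{2\gamma}=c_0/2$, Eqs. (13) and (14) have the following consequence, which we use repeatedly. For $1\le\tau\le1/\alpha$,
$$A\le\frac{c_0\alpha\tau}{12}\quad\Longrightarrow\quad\tau_*<\tau\quad\text{and}\quad\gamma\le2\tau_*\nu+4\langle p\rangle.\tag{15}$$

## VI. Noisy Learning

**Proof of Theorem 1.** Lemma 3 gives $\langle\chi\rangle\le C\sqrt\alpha$, so (10) gives $\nu\le C\sqrt\alpha$. Both bounds on $1-\langle q\rangle$ follow from Lemma 3 and the inequality $\langle p\rangle\le\langle\chi^2\rangle^{1/2}/(\alpha\beta)$. ∎

**Proof of Theorem 2.** In both situations $r\le2B\sqrt\alpha$. In situation (a), this follows from $S\cdot JS=a\,S\cdot J^SS\le3a$. In situation (b), Appendix B shows that $r\le T_c(\varepsilon)+o(1)$ with probability tending to one.

Take $\beta_0\ge1$. Theorem 1, Lemma 3 and (9) give
$$\nu,\ A\le C_2\sqrt\alpha,$$
with $C_2$ independent of $\beta_0$. The bound on $\bar R$ follows from (13).

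Theorem 1 also gives $\langle p\rangle\le C/\beta_0$. We fix $\beta_0$ so that $4\langle p\rangle\le\gamma/2$.

Apply (15) with $\tau=\lceil12A/(c_0\alpha)\rceil$, which is at most $1/\alpha$ when $\alpha_0$ is small. We obtain
$$\frac\gamma{4\nu}\le\tau_*\le\frac{12A}{c_0\alpha}.\tag{16}$$
The upper bounds on $\nu$ and $A$ now place $\tau_*$ between $c\alpha^{-1/2}$ and $C\alpha^{-1/2}$. Substituting these bounds back in (16) gives $\nu\ge c\sqrt\alpha$ and $A\ge c\sqrt\alpha$. ∎

## VII. Noiseless Learning

Here $\varepsilon=2$ and $\beta=\infty$, so $p=r=0$. The derivation of (16) remains valid whenever $A\le C\sqrt\alpha$ and $\alpha_0$ is small.

### A. Arbitrary Trajectories

**Proof of Theorem 3(a).** If $\nu\ge\sqrt\alpha$, there is nothing to prove. Otherwise (9) gives $A\le C\sqrt\alpha$, and (16) gives $\nu\ge c\alpha/A\ge c\sqrt\alpha$. ∎

### B. Counting Square-Wave Cycles

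A short cycle dissipates little energy, so its agents must overshoot zero by abnormally little. There are too few patterns for this to happen by chance.

**Proof of Theorem 3(b).** Take $n$ to be a multiple of $L$. Then $\nu=4/L$, and part (a) gives $L\le C\alpha^{-1/2}$.

For the lower bound, suppose $\alpha L^2\le1$, so that $\alpha L\le1/2$. A pattern is specified by the times $\phi_i\in\mathbb Z/L\mathbb Z$ at which the agents start to play $+1$. There are $L^N$ patterns. On a cycle,
$$Q(t)=Jx(t),\qquad x(t)=\alpha\sum_{k\ge0}(1-\alpha)^kS(t-1-k),$$
and $x$ depends only on the pattern. The relation $x(t+L/2)=-x(t)$ implies $|x_i(t)|\le\alpha L$. Hence $A\le3\alpha L\le3\sqrt\alpha$. In the other direction, (16) gives $A\ge c\alpha L$.

Antisymmetry gives $S(t)\cdot Q(t+1)=(1-\alpha)|Q(t)|_1$. Equivalently,
$$|Q(t+1)|_1=(1-\alpha)|Q(t)|_1+\frac2N\sum_{i:\,S_i(t+1)\ne S_i(t)}|Q_i(t+1)|.\tag{17}$$
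In particular, $|Q(t)|_1\ge(1-\alpha)^LA\ge A/2$ at all times. Since $|x(t)|\ge|Q(t)|_1/3$, only patterns with $\min_t|x(t)|\ge c\alpha L$ can be realized on $\mathcal G$.

For such a pattern, set
$$\hat x(t)=\frac{x(t)}{|x(t)|},\qquad Y_i=\big(J\hat x(\phi_i)\big)_i .$$
Summing (17) over a period gives $\frac2N\sum_i|Q_i(\phi_i)|\le\alpha LA$. A realized pattern therefore satisfies $|Y|_1\le C\alpha L$.

For a fixed pattern, $Y$ is a centred Gaussian vector with
$$\operatorname{Cov}(Y_i,Y_k)=\delta_{ik}-\frac1N\hat x_k(\phi_i)\,\hat x_i(\phi_k).$$
Splitting according to the values of $(\phi_i,\phi_k)$ shows that the second matrix has rank at most $L^2$. By (A1) below and $N^{-1/2}\le\alpha$,
$$\mathbb P\big(|Y|_1\le C\alpha L\big)\le2(C_3\alpha L)^N .$$
A union bound over patterns gives $2(C_3\alpha L^2)^N$. The sum of these bounds over all $L$ with $\alpha L^2\le\min(1,1/(2C_3))$ is at most $2N\,2^{-N}$, which tends to zero. ∎

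## VIII. Summary & Discussion

### A. Forgetting Sets the Pace

Two opposite constraints fix the time scale $\alpha^{-1/2}$ in the weakly noisy zero-sum game. Slower agents would not overshoot often enough to compensate for forgetting. Faster agents would produce more entropy than forgetting can remove. Neither argument requires solving the mean-field equations or assuming ergodicity.

The bound (2) also locates where learning departs from Nash play. In the limit considered there, agents stay away from the random strategy $m=0$ as soon as $T$ is below a fixed fraction of $\sqrt{\alpha/2}$, although $T_c(2)=0$.

### B. Conjectures

The statements in this subsection are not proved.

1. **Zero noise.** We expect $\nu\lesssim\sqrt\alpha$ for typical noiseless trajectories. Our constants diverge as $B\to\infty$, so Theorem 1 does not imply this. The counterexamples [8,9] suggest that a proof must use the randomness of $J$ more deeply.

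2. **The crossover.** We expect the window $T_c(\varepsilon)\lesssim\sqrt\alpha$ to be sharp. Reading (9) and (16) as equalities, with $r\asymp T_c$, suggests a time scale of order $\alpha^{-1/2}+T_c(\varepsilon)/\alpha$. At fixed $\varepsilon<2$, the anomalous exponent would then give way to ordinary scaling for $\alpha\ll T_c^2$. This threshold is about $5\times10^{-4}$ at $\varepsilon=1.8$ and equals $0.025$ at $\varepsilon=1.5$. It may explain the departure from the square-root law reported at $\varepsilon=1.5$ in [1], where it was attributed to finite integration times.

3. **The constant.** For $\alpha\ll T\ll\sqrt\alpha$ and $\varepsilon=2$, suppose that the incentives thermalize with respect to the energy $\sum_i|Q_i|$. They are then independent Laplace variables of mean modulus $A$. Balancing the loss $\alpha A$ against the overshoot gain $\alpha^2/(2A)$ gives $A=\sqrt{\alpha/2}$, and hence $1-q=T/A=T\sqrt{2/\alpha}$. This is exactly the bound (2), which we therefore conjecture to be an equality in this regime.

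## Appendix A: Proof of Lemma 1

**A small-ball bound.** Let $Y$ be a centred Gaussian vector in $\mathbb R^N$ whose covariance differs from the identity by a matrix of rank at most $k$. Then
$$\mathbb P(|Y|_1\le s)\le2\Big[3\big(s+\sqrt{2k/N}\big)\Big]^N.\tag{A1}$$

To see this, let $\Pi$ project on the kernel of that difference, and let $g$ be a standard Gaussian vector. The vector $\Pi Y$ has the law of $\Pi g$ and is independent of $(I-\Pi)Y$. By Anderson's inequality [16], translating a symmetric convex set does not increase its centred Gaussian measure. Hence $\mathbb P(|Y|_1\le s)\le\mathbb P(|\Pi g|_1\le s)$.

Independently of $\Pi g$, we have $|(I-\Pi)g|\le\sqrt{2k/N}$ with probability at least $1/2$. Finally, the volume of the $\ell^1$ ball gives
$$\mathbb P(|g|_1\le s')\le(2\pi)^{-N/2}\frac{(2Ns')^N}{N!}\le(3s')^N .$$
Taking $s'=s+\sqrt{2k/N}$ proves (A1).

**(a)** The norms of $J^S$ and $J^A$ converge to $2$ in probability, by the standard result for Wigner matrices. The matrix $J$ is a convex combination of the two.

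**(b)** It suffices to treat $M\in\{J^S,J^A\}$ and $u,v\in[-1,1]^N$. Let $s=k/N$ with $1\le k\le N$ an integer. By bilinearity, we may take $u$ and $v$ among the extreme points, which have $k$ entries equal to $\pm1$ and the others zero. There are at most $(2e/s)^k$ such points.

For each pair, $u\cdot Mv$ is centred Gaussian with variance at most $2s^2/N$. Therefore
$$|u\cdot Mv|\le\sqrt{12s^3\log(2e/s)}\le Cs^{4/3}$$
for all pairs and all $k$, except with probability at most $2\sum_k(2eN/k)^{-k}\to0$.

For other $s\in[1/N,1]$, round $s$ up. For $s>1$, use the case $s=1$. For $s<1/N$, apply the case $k=1$ to $u/(sN)$ and $v/(sN)$.

**(c)** For fixed $S$, the vector $J^AS$ has covariance $\delta_{ik}-S_iS_k/N$. By (A1) and a union bound, $|J^AS|_1\ge1/10$ for all $S$, except with probability at most $2(0.6+o(1))^N$. Then $|JS|_1\ge(1-a)/10-3a\ge1/20$.

**(d)** For a set $I$ of size $k$, the variable $N\sum_{i<j\in I}(J^A_{ij})^2$ is chi-square with $d=k(k-1)/2$ degrees of freedom. It falls below $(1-\delta/2)d$ with probability at most $e^{-\delta^2d/16}$. There are at most $N^k$ sets of size $k$, so a union bound covers all $k\ge C'_\delta\log N$. With probability tending to one, every set $I$ then satisfies
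$$N\sum_{i,j\in I}(J^A_{ij})^2\ge(1-\delta)|I|^2-(C'_\delta\log N)^2 .$$
Now include each $i$ in $I$ independently with probability $w_i$, and take expectations. The diagonal vanishes and $\mathbb E|I|^2\ge N^2|w|_1^2$, so (d) follows for $a=0$. The general case follows from $J_{ij}^2+J_{ji}^2\ge2(1-a)^2(J_{ij}^A)^2$. ∎

## Appendix B: The Average Reward at Fixed Horizon

We show that $r\le T_c(\varepsilon)+o(1)$ with probability tending to one, as $N\to\infty$ with $\alpha$, $\beta<\infty$, $\varepsilon$ and $n$ fixed. The argument is an instance of Bolthausen's conditioning technique [17]. Below, $o(1)$ is meant in probability, jointly over disorder and play.

**Restoring the diagonal.** Add independent $\mathcal N(0,2/N)$ diagonal entries to $J^S$. This gives an orthogonally invariant matrix $\tilde J$ with $\|\tilde J-J\|=o(1)$. Run both games from the same $Q(0)$, drawing the actions with the same uniform variables. Given the past, $|S-\tilde S|^2$ has mean $2|m-\tilde m|_1\le2\beta|Q-\tilde Q|$. Induction on $t$ gives $|S(t)-\tilde S(t)|=o(1)$ for all $t<n$. It therefore suffices to bound $\tilde S\cdot\tilde J\tilde S$.

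**Revealing the matrix.** We now use the Euclidean inner product. Apply Gram–Schmidt to $\tilde S(0),\dots,\tilde S(n-1)$ to obtain $v_1,\dots,v_n$. In case of linear dependence, choose a new unit vector orthogonal to the previous ones, measurably. Each $v_l$ is a function of $Q(0)$, the uniform variables and $\tilde Jv_1,\dots,\tilde Jv_{l-1}$.

Put $X_{kl}=v_k^\top\tilde Jv_l$, and let $g_l$ be the projection of $\tilde Jv_l$ on $\{v_1,\dots,v_l\}^\perp$. Condition on the data that determine $v_l$. Orthogonal invariance and Gaussian regression give the following conditional laws:

- $X_{kl}\sim\mathcal N\big(\eta X_{lk},\,\upsilon(1-\eta^2)/N\big)$ for $k<l$;
- $X_{ll}\sim\mathcal N(0,2a^2/N)$;
- $g_l$ is centred, isotropic and Gaussian on $\{v_1,\dots,v_l\}^\perp$, with variance $\upsilon/N$ per direction.

In particular, $g_k^\top g_l=\upsilon\delta_{kl}+o(1)$. Also $v_l^\top g_k$ equals $X_{lk}$ for $l>k$ and vanishes otherwise. Hence, uniformly over unit vectors $x=\sum_kx_kv_k$,
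$$x^\top\tilde Jx=(1+\eta)\,x^\top\sum_kx_kg_k+o(1)\le(1+\eta)\sqrt\upsilon+o(1).$$

Take $x=\tilde S(t)/\sqrt N$. This gives $(S\cdot JS-T_c)_+=o(1)$ for each $t<n$. That quantity is at most $3$ on $\mathcal G$, so its expectation on $\mathcal G$ tends to zero. Markov's inequality over the disorder completes the proof. ∎
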